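\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{Contests with a Target Group:\\
A Short Proof and a Correction of the Equilibrium Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elkind, Ghosh and Goldberg use a differential equation to describe a Bayes--Nash
equilibrium of rank-order contests with both general prizes and prizes reserved for a
target group. We give a short proof of a corrected form of their theorem, in their model
(linear costs; independent abilities with differentiable, full-support distributions).
A correction is needed: in a three-agent example, the published formulas are not an
equilibrium. When the general prizes are not all equal, we show that a strictly
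increasing, absolutely continuous solution of the equation gives an equilibrium exactly
when the ablest non-target agent does not gain by raising her output. We also show that
an equilibrium obeying the same formulas, in Stieltjes form, always exists if the solution
may jump and the equation is imposed almost everywhere. Equal general prizes are handled
directly. The proof indexes agents by the quantile of their output, which reduces all
incentive constraints to a sign condition on one function.
\end{abstract}

\section{Introduction}
An organizer who wants more effort from one group of contestants can set some prizes aside
for that group and leave the rest open to all. Members of the target group then take part
in two rankings with a single output, while everyone else takes part in one. The two groups
use different strategies, and each strategy depends on the other.

The main theorem of \citet[Theorem~1]{egg} expresses both strategies through a function
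$k$, where a non-target agent of ability $v$ produces as much as a target agent of ability
$k(v)$. Their proof postulates well-behaved strategies and differentiates the rank
probabilities through the inverse strategies. It then checks second-order conditions, and
changes variables separately on two ranges of outputs to reach a differential equation
for $k$ and formulas for the strategies.

In this paper, we start from the \emph{order} in which the two groups are interleaved.
An agent at quantile $q$ of the output distribution wins an expected general prize $W(q)$,
where $W$ is a polynomial that does not depend on the strategies. For any interleaving,
the payment identity of auction theory gives each group a price for reaching quantile $q$.
The whole proof is a study of the difference $D$ between these two prices.

\subsection{Our Contribution}
Our proof checks global optimality with one identity for each group, and obtains the
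differential equation by differentiating $D$ once. It needs no second-order conditions,
no derivatives of inverse strategies, and no calculations for individual ranks.

The theorem cannot be proved exactly as printed, because it fails in
Example~\ref{ex:fail}. The original argument does not check whether a non-target agent
gains from outputs that only target agents use. It also asserts, without proof, that the
differential equation has a unique solution, although the equation is singular at its
initial point. We prove the following for all distributions allowed by the model and all
prizes for which the general prizes are not all equal. (Section~\ref{sec:target} covers
equal general prizes.)
\begin{itemize}
\item For a strictly increasing, absolutely continuous solution $k$, the published
formulas give an equilibrium if and only if one extra condition holds
(Theorem~\ref{thm:main}(a)). This part replaces the original proof and uses only calculus.
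\item With no extra condition, there is an equilibrium that obeys the same formulas, with
one integral read in the Stieltjes sense, for a function $k$ that may jump and that solves
the equation almost everywhere (Theorem~\ref{thm:main}(b)). This takes one application of a
general fixed-point theorem.
\item Up to values at countably many abilities, this is the only equilibrium in which each
group uses a common strictly increasing strategy (Theorem~\ref{thm:unique}). The proof of
Theorem~\ref{thm:main} does not use this fact.
\end{itemize}

\subsection{Related Work}
\citet{ms} analyze rank-order contests with a single group. The function $k$ comes from the
two-player analysis of \citet{al}. The model and the formulas studied here are due to
\citet{egg}, and we know of no proof of their theorem other than their own. \citet{de}
study how an extra prize for a disadvantaged group affects participation and total effort.

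Our tools are standard. The payment identity and the argument that it makes a monotone
allocation incentive compatible are those of \citet{myerson}, and our condition on $D$
resembles his ironing. Quantiles are a common device in auction theory; \citet{ding}
recently used them to solve the two-bidder all-pay auction for arbitrary distributions.
\citet{athey} obtains equilibria from fixed points on sets of monotone strategies, whereas
we take a fixed point on interleavings. \citet{pr} showed that strategies can be
discontinuous in single-prize contests with three or more heterogeneous agents, so the
jumps found here have a precedent.

\section{Model and Preliminaries}\label{sec:model}
There are $n\ge2$ agents. Independently, each is a target agent with probability
$\mu\in(0,1)$ and a non-target agent otherwise. Her private ability is drawn from $F$ in
the first case and from $G$ in the second. Both distributions have support $[0,1]$, are
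continuous, and are differentiable on $(0,1)$, with densities $f$ and $g$. In particular,
they are strictly increasing and absolutely continuous on $[0,1]$.

The agents choose non-negative outputs simultaneously. The $j$-th highest output overall
earns the general prize $w_j$, and the $j$-th highest in the target group earns the
group-specific prize $\omega_j$. Both sequences are non-negative and non-increasing, their
total is at most $1$, and ties are broken uniformly. After scaling, an agent's utility is
her ability times her total prize, minus her output. Target agents use a strategy
$\alpha(v)$ and non-target agents a strategy $\beta(v)$. The pair is a Bayes--Nash
\emph{equilibrium} if it prescribes a best response at every ability in both groups.

\subsection{Mathematical Preliminaries}
An agent who beats each rival independently with probability $z$ finishes $j$-th with
probability $p_j(z)=\binom{n-1}{j-1}z^{n-j}(1-z)^{j-1}$. The derivative $p_j'$ is the
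function called $\psi_j$ by \citet{egg}. Put $W=\sum_j w_jp_j$ and
$\Omega=\sum_j\omega_jp_j$. Then
\begin{equation}\label{eq:W}
W'(z)=(n-1)\sum_{j=1}^{n-1}(w_j-w_{j+1})\binom{n-2}{j-1}z^{n-j-1}(1-z)^{j-1},
\end{equation}
and similarly for $\Omega$. So $W$ and $\Omega$ are non-decreasing on $[0,1]$, and $W'>0$
on $(0,1)$ if $w_1>w_n$. We also write
\[
L(v)=\mu F(v)+1-\mu,\qquad Z(v)=\int_0^v y\,d\Omega(L(y)).
\]
Integrals against monotone functions are Riemann--Stieltjes integrals.

For existence we use the fixed-point theorem of \citet{fan} and \citet{glicksberg}:
\emph{if $K$ is a non-empty compact convex subset of a normed space, then every
correspondence from $K$ to $K$ with a closed graph and non-empty convex values has a fixed
point.}

\section{Equilibrium Analysis}
We treat the contest with both kinds of prizes first, and then the two special cases.

\subsection{Both Target Group and General Prizes}
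For a function $k:[0,1]\to[0,1]$, let $H(v)=\mu F(k(v))+(1-\mu)G(v)$ and
\[
A(v)=W'(H(v)),\qquad B(v)=\Omega'(L(k(v))),\qquad C(v)=(W'+\Omega')(L(v)).
\]

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let $w_1>w_n$. Consider the equation
\begin{equation}\label{eq:ode}
\mu f(k)\,(kA+kB-vA)\,k'=(1-\mu)\,g(v)\,(v-k)\,A,\qquad k(0)=0,
\end{equation}
where $k,k',A,B$ are evaluated at $v$, and the formulas
\begin{align}
\beta(v)&=\int_0^v y\,dW(H(y)),\label{eq:beta}\\
\alpha(v)&=\begin{cases}
\beta(k^{-1}(v)), & v\text{ in the range of }k,\\[2pt]
\beta(1)+\int_{k(1)}^v\mu f(y)C(y)\,y\,dy, & k(1)\le v\le1.
\end{cases}\label{eq:alpha}
\end{align}
\begin{enumerate}
\item[(a)] Let $k:[0,1]\to[0,1]$ be strictly increasing and absolutely continuous, and let
it satisfy \eqref{eq:ode} almost everywhere. Then \eqref{eq:beta} and \eqref{eq:alpha}
define an equilibrium if and only if
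\begin{equation}\label{eq:top}
W(L(v))-\alpha(v)\le W(H(1))-\beta(1)\qquad\text{for all }v\in[k(1),1].
\end{equation}
\item[(b)] There is always an equilibrium in strictly increasing strategies that satisfy
\eqref{eq:beta} and \eqref{eq:alpha} for some strictly increasing, possibly discontinuous,
$k:[0,1]\to[0,1]$ that satisfies \eqref{eq:ode} almost everywhere.
\end{enumerate}
\end{theorem}

Equation \eqref{eq:ode} is the published equation with its denominator cleared. In part
(a) we have $dW(H(y))=(\mu f(k(y))k'(y)+(1-\mu)g(y))A(y)\,dy$, so \eqref{eq:beta} and
\eqref{eq:alpha} are exactly the published strategies. Part (a) covers every classical
solution for which those strategies make sense: a continuous invertible $k$ with $k(0)=0$
is strictly increasing, and it is absolutely continuous if it is differentiable on $(0,1)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A \emph{line-up} is a pair of non-decreasing functions $a,b$ on $[0,1]$ with
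\[
a(q)+b(q)=q,\qquad a(0)=0,\qquad a(1)=\mu.
\]
It splits the lowest $q$ of the population into a target mass $a(q)$ and a non-target mass
$b(q)$. The abilities found at position $q$ are $\tau(q)=F^{-1}(a(q)/\mu)$ and
$\sigma(q)=G^{-1}(b(q)/(1-\mu))$. Both are continuous and non-decreasing, and run from $0$
to $1$. Define
\[
R(q)=W(q)+\Omega(1-\mu+a(q)),\qquad x(q)=\int_0^q\tau\,dR,
\]
\begin{equation}\label{eq:D}
D(q)=\int_0^q\sigma\,dW-x(q)=\int_0^q(\sigma-\tau)\,dW-Z(\tau(q)).
\end{equation}
Let $S_a$ and $S_b$ be the supports of the measures $da$ and $db$. Call the line-up
\emph{balanced} if $D\le0$ everywhere and $D=0$ on $S_b$.

In the next two steps, $a$ is strictly increasing, and hence so are $\tau$ and $x$. We let
the agents at position $q$ produce $x(q)$. That is, we set
\begin{equation}\label{eq:def}
H(v)=\min\sigma^{-1}(v),\qquad k=\tau\circ H,\qquad
\alpha=x\circ\tau^{-1},\qquad\beta=x\circ H.
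\end{equation}
These functions are strictly increasing and vanish at $0$. The notation is consistent,
since $H=a(H)+b(H)=\mu F(k)+(1-\mu)G$. Formula \eqref{eq:alpha} holds because
$\beta=\alpha\circ k$, and because for $q\ge H(1)$ we have $q=L(\tau(q))$ and
$R(q)=(W+\Omega)(q)$.

\medskip\noindent\textbf{Best responses.}
Outputs have no atoms, and outputs above $x(1)$ win nothing more, so an agent only chooses
a position $q$. A rival produces more than $x(q)$ with probability $1-q$, and is a target
agent who does so with probability $\mu-a(q)$. The expected utilities of a target and a
non-target agent of ability $v$ are therefore
\begin{align*}
vR(q)-x(q)&=vR(0)+\int_0^q(v-\tau)\,dR,\\
vW(q)-x(q)&=vW(0)+\int_0^q(v-\sigma)\,dW+D(q).
\end{align*}
Each integrand is non-negative before the agent's own position and non-positive after it,
so that position maximizes the integral. In a balanced line-up the position $H(v)$ also
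maximizes $D$: we have $D\circ H=0$, since $H(0)=0$ and $H(v)\in S_b$ for $v>0$. Hence
\emph{a balanced line-up gives an equilibrium}.

\medskip\noindent\textbf{The differential equation.}
By \eqref{eq:D}, at every $v\in(0,1)$ where $k$ is differentiable,
\begin{equation}\label{eq:dD}
(D\circ H)'=(v-k)\,A\,\bigl(\mu f(k)k'+(1-\mu)g\bigr)-kB\,\mu f(k)k'.
\end{equation}
So \eqref{eq:ode} says that $(D\circ H)'=0$. Moreover, if $D\circ H=0$, then
$\beta(v)=\int_0^{H(v)}\sigma\,dW$. This is \eqref{eq:beta}, because $\sigma$ is monotone
and $\sigma(H(y))=y$.

\medskip\noindent\textbf{Part (a).}
Given $k$, define a line-up by $b(H(v))=(1-\mu)G(v)$, and $b=1-\mu$ on $[H(1),1]$. Then $a$
is strictly increasing and \eqref{eq:def} returns $k$. The function $D\circ H$ is absolutely
continuous, as $H$ and $Z\circ k$ are, so it vanishes by \eqref{eq:dD}. Thus \eqref{eq:def}
gives the strategies \eqref{eq:beta} and \eqref{eq:alpha}, and $D=0$ on $S_b=[0,H(1)]$.
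Beyond $H(1)$ we have $\sigma=1$, so $D(L(v))$ is the left side of \eqref{eq:top} minus the
right side. If \eqref{eq:top} holds, the line-up is balanced. If it fails at $v$, then a
non-target agent of ability $1$, or close to $1$, gains by producing $\alpha(v)$.

\medskip\noindent\textbf{Part (b).}
A monotone function is differentiable almost everywhere, so it suffices to find a balanced
line-up with $a$ strictly increasing. The possible functions $b$ are the non-decreasing
$1$-Lipschitz functions with $b(0)=0$ and $b(1)=1-\mu$. They form a compact convex set $K$
in the uniform norm. By \eqref{eq:D}, the function $D=D_b$ depends continuously on $b$ in
this norm. Hence $\int_0^1D_b\,dc$ is jointly continuous in $(b,c)\in K^2$, and it is linear
in $c$. The fixed-point theorem gives a $b$ such that $c=b$ maximizes $\int_0^1D_b\,dc$ over
$K$. For this line-up,
\begin{equation}\label{eq:swap}
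D(q)\ge D(r)\qquad\text{for all }q\in S_b,\ r\in S_a.
\end{equation}
Otherwise we could remove a little of $db$ near $q$ and add an equal mass of $da$ near $r$,
which stays in $K$ and increases the integral.

We finish using only \eqref{eq:swap}. On a component of $[0,1]\setminus S_a$, the function
$\tau$ is constant, so $D'=(\sigma-\tau)W'$ can change sign only from negative to positive.
If the component contains $0$, then $\tau=0$ and $D'\ge0$. If it contains $1$, then
$\tau=1$ and $D'\le0$. In each case $D$ is bounded above on the component by its value at
an endpoint lying in $S_a$. So $D$ attains its maximum on $S_a$, and by \eqref{eq:swap} it
equals that maximum throughout $S_b$. At the first point of $S_b$ we have
$D=-x\le0=D(0)$. The maximum is therefore $0$, and the line-up is balanced. Finally, an
interval on which $a$ is constant would lie in $S_b$, so $(\sigma-\tau)W'$ would vanish on
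it. This is impossible, since there $\sigma$ would be strictly increasing and $\tau$
constant.
\end{proof}

If $k$ jumps at $y$, then \eqref{eq:def} also specifies $\alpha$ on the abilities that $k$
skips. The function $\alpha$ is continuous, and on those abilities
$d\alpha(v)=v\,d\bigl[W(\mu F(v)+(1-\mu)G(y))+\Omega(L(v))\bigr]$.

Condition \eqref{eq:top} holds automatically in part (a) if $\omega_j=\lambda w_j$ for all
$j$, for instance when there is one prize of each kind. To see this, suppose $k(1)<1$.
On $[0,H(1)]$, the relations $D=0$ and $a'\le1$ give
$(\sigma-\tau)W'(q)\le\lambda\tau W'(1-\mu+a)$. At $q=H(1)$ this yields
$(1+\lambda)k(1)\ge1$, so $D'=(1-(1+\lambda)\tau)W'\le0$ beyond $H(1)$.

The original theorem can also be read as a description of whichever equilibrium in strictly
increasing strategies may exist. The next result, proved in the appendix, covers that
reading.

\begin{theorem}\label{thm:unique}
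In the model of Section~\ref{sec:model}, let $w_1>w_n$. At most one function $k$ satisfies
the hypotheses of Theorem~\ref{thm:main}(a). Every equilibrium $(\alpha,\beta)$ in strictly
increasing strategies agrees with the one constructed for Theorem~\ref{thm:main}(b), except
possibly for the values of $\beta$ at countably many abilities.
\end{theorem}

We now show that \eqref{eq:top} cannot be dropped.

\begin{example}\label{ex:fail}
Let $n=3$, $c=1/60$, $\mu=1/(1+2c^2)$, $F(v)=v^2$ and $G(v)=(3v-v^2)/2$. Take
$w=(1/2,0,0)$ and $\omega=(\theta,\theta/2,0)$, where $\theta=\frac92\mu c(1-c)$. Then
$W(z)=z^2/2$ and $\Omega(z)=\theta z$.

For $k(v)=cv$ we get $A(v)=H(v)=3\mu c^2v$ and $B(v)=\theta$. The two products on the right
of \eqref{eq:dD} both equal $9\mu^2c^4(1-c)v^2$, so $k$ solves \eqref{eq:ode}. The published
denominator is positive on $(0,1]$, because $kA+kB-vA=\frac32\mu c^2(1-c)v(3-2v)$. By
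Theorem~\ref{thm:unique}, there is no other invertible classical solution. At $v=1$,
however, the left side of \eqref{eq:top} exceeds the right side by
\[
\int_c^1 2\mu y\bigl((1-y)L(y)-\theta y\bigr)dy
\ \ge\ 2\mu^2\int_c^1y^3(1-y)\,dy-\frac{2\mu\theta}{3}
\ \ge\ \mu^2\Bigl(\frac1{10}-\frac{c^4}{2}-3c\Bigr)>0.
\]
So the published strategies are not an equilibrium. They give a non-target agent of ability
$1$ an expected prize below $10^{-6}$, whereas she can win $1/2$ for certain by producing
$\alpha(1)\approx0.45$.
\end{example}

\subsection{General Prizes Only}
Let $w_1>w_n$ and let every $\omega_j$ be zero. Then $k(v)=v$ solves \eqref{eq:ode}, and
\eqref{eq:top} is trivial. So
\[
\alpha(v)=\beta(v)=\int_0^v y\,dW\bigl(\mu F(y)+(1-\mu)G(y)\bigr)
\]
is an equilibrium. Expanding by \eqref{eq:W} gives Theorem~2 of \citet{egg}.

\subsection{Group-Specific Prizes Only}\label{sec:target}
It remains to treat $w_1=w_n$, which includes the absence of general prizes. Now $A=0$, and
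\eqref{eq:ode}--\eqref{eq:alpha} hold with $k=0$, $\beta=0$ and $\alpha=Z$, reading the
first line of \eqref{eq:alpha} as $\alpha\circ k=\beta$. Non-target agents cannot affect
their prize, so zero output is optimal for them. A target agent of ability $v$ who produces
$Z(s)$ obtains a constant plus $\int_0^s(v-y)\,d\Omega(L(y))$, which is largest at $s=v$.
Outputs above $Z(1)$ win nothing more. This gives Theorem~3 of \citet{egg}.

\section{Conclusion}
When the general prizes are not all equal, the equilibrium is determined by one condition:
$D\le0$, with equality at the positions that non-target agents occupy. The differential
equation of \citet{egg} expresses the equality. The inequality is the missing condition, and
it determines where $k$ jumps. Their results on optimal prizes rest only on the two special
cases, so the correction does not affect them. We have not studied equilibria in which
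members of the same group use different strategies, or optimal design with both kinds of
prizes.

\appendix
\section{Uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
We compare two line-ups, and then attach a line-up to each equilibrium.

\medskip\noindent\textbf{Comparing line-ups.}
Take two different line-ups, and mark the second with tildes. After exchanging them if
necessary, there is an interval $(q_0,q_1)$ on which $b<\tilde b$, with equality at both
ends. On it $\sigma<\tilde\sigma$ and $\tau>\tilde\tau$. By \eqref{eq:D}, the difference
$\Delta=D-\tilde D$ satisfies
\begin{equation}\label{eq:compare}
\Delta(q)<\Delta(q_0)\qquad\text{for }q_0<q\le q_1.
\end{equation}
Suppose both line-ups come from solutions as in Theorem~\ref{thm:main}(a). Since
$b(q_0)=\tilde b(q_0)<1-\mu$, both $D$ and $\tilde D$ vanish at $q_0$ and just to its right.
This contradicts \eqref{eq:compare} and proves the first claim. Suppose instead that both
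are balanced. Since $q_0\in S_{\tilde b}$ and $q_1\in S_b$, we get
$\Delta(q_0)\le0\le\Delta(q_1)$, again contradicting \eqref{eq:compare}. So there is only
one balanced line-up.

\medskip\noindent\textbf{The line-up of an equilibrium.}
Let $(\alpha,\beta)$ be an equilibrium in strictly increasing strategies. A rival's output
is bounded and has no atoms, so expected prizes are continuous in one's own output. The
support of a rival's output is an interval starting at $0$, since an agent just above a gap
would gain by moving to the bottom of the gap. Its quantile function $X$ is thus continuous
and strictly increasing, with $X(0)=0$. Let $a(q)$ be the probability that a rival is a
target agent and produces at most $X(q)$, and let $b(q)=q-a(q)$. This is a line-up, and the
output $X(q)$ earns a target agent $R(q)$ and a non-target agent $W(q)$.

A target agent of ability $v$ chooses a position $q_v$ with $\tau(q_v)=v$. Her utility
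$U(v)=\max_q\,(vR(q)-X(q))$ is convex and Lipschitz in $v$, vanishes at $0$, and has
subgradient $R(q_v)$. Hence $U(v)=\int_0^vR(q_y)\,dy$, and
\[
\tau(q)R(q)-X(q)\le U(\tau(q))=\int_0^qR\,d\tau=\tau(q)R(q)-x(q).
\]
So $X\ge x$, with equality at every $q_v$ and, by continuity, on $S_a$. The same argument
with $(\sigma,W)$ in place of $(\tau,R)$ gives $X\ge x+D$, with equality on $S_b$. Thus
$D\le0$ on $S_a$ and $D\ge0$ on $S_b$, which implies \eqref{eq:swap}. By the last paragraph
of the proof of Theorem~\ref{thm:main}, the line-up is the balanced one and $S_a=[0,1]$.
Therefore $X=x$, $\alpha=x\circ\tau^{-1}$, and $\beta(v)\in x(\sigma^{-1}(v))$. The last set
is a single point for all but countably many $v$.
\end{proof}

\end{document}
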